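\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Wass}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\law}{Law}

\title{Exact Thresholds for Lipschitz Regularity in\\ Kernel-Robust Stochastic Optimal Control}
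\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Blanchet showed that Wasserstein ambiguity of order $1\le p<\infty$ turns Lipschitz model primitives into a Lipschitz robust value function, even when the dynamics are expanding. We determine how far this effect extends, for the discounted kernel-robust model on $\R^d$ with bounded rewards. Consider any translation-invariant, convex, tight and continuous rule that assigns ambiguity sets to nominal laws. We identify a coefficient $\Lambda_0$ of the rule with the following property: all models with discount factor $\gamma$, Lipschitz rewards, and a nominal kernel that is $L$-Lipschitz in the Wasserstein-$q$ distance have Lipschitz values if and only if $\gamma L\Lambda_0<1$. For transport ambiguity with budget $\rho$, any non-decreasing, lower semicontinuous and coercive cost $c$ of the distance, and $q>1$, we prove that $\Lambda_0=\min\{1,\rho/c_*\}^{1-1/q}$. Here $c_*$ is the supremum of the levels at which the truncated cost is Lipschitz. Thus the orders $p<1$ and $p=\infty$ leave the non-robust threshold unchanged, and when displacements are capped, enlarging the radius can destroy regularity. We also give the exact criterion for rewards that are only continuous in the next state, and we compute $\Lambda_0$ for superlinear divergences. For Kullback--Leibler balls and $q<\infty$ it is infinite, so robustness can destroy Lipschitz regularity even under strongly contracting dynamics.
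\end{abstract}

\section{Introduction}

A robust Markov decision process (MDP) evaluates each decision against the worst transition law in an ambiguity set around a nominal law \cite{iyengar,nilim}. The ambiguity set is usually chosen for statistical or computational reasons. The choice also affects the regularity of the value function, on which error bounds for discretization and function approximation depend.

Without ambiguity, Lipschitz rewards and $L$-Lipschitz dynamics guarantee a Lipschitz value only when $\gamma L<1$, where $\gamma$ is the discount factor. Wang and Blanchet \cite{wb} proved that a Wasserstein ball of order $p\in[1,\infty)$ and any positive radius removes this restriction. They noted that a Kullback--Leibler (KL) ball does not, and attributed the difference to the inf-convolution in the Wasserstein dual. This paper asks exactly which ambiguity sets regularize the value function. The following adaptation of their Example~1 shows that transport ambiguity, despite its inf-convolution, need not do so.

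\begin{example}\label{ex:main}
Take the state space $\R$ and a single action. Let $\theta\in(0,1]$, $\alpha\in(0,1)$ and $L>1$ satisfy $\gamma\theta L^\alpha=1$, and put
\[
f(x)=\min\{Lx_+,1\},\qquad v(x)=\min\{x_+,1\}^\alpha,\qquad
r=v-\gamma\theta\,v\circ f=(v-L^{-\alpha})_+ .
\]
The reward $r$ is Lipschitz and $v$ is not. In both models below, the worst-case expectation of $v$ from state $x$ is $\theta v(f(x))$. Hence $v$ is the robust value function.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The adversary has a Wasserstein-$p$ budget $\delta$, but cannot move any mass farther than $R\ge\delta$. Let $\theta=(\delta/R)^p$, and let the nominal law be $\theta\delta_{R+f(x)}+(1-\theta)\delta_0$. Since $v$ is non-decreasing and minimal at $0$, the best response is to move the first atom left by $R$, which uses exactly the budget. The case $R=\delta$ is the Wasserstein-$\infty$ ball.
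\item The adversary pays $|y-z|^\alpha$ per unit of mass moved from $z$ to $y$, and has budget $\rho\in(0,1)$. Let $\theta=1-\rho$, and let the nominal law be $\theta\delta_{f(x)}+\rho\delta_1$. Since $|v(y)-v(z)|\le|y-z|^\alpha$, the adversary gains at most $\rho$. Moving the second atom to $0$ attains this gain.
\end{enumerate}
\end{example}

Part (a) gives a non-Lipschitz value whenever $\gamma L(\delta/R)^p>1$. We show that this is the exact threshold for kernels that are $L$-Lipschitz in the Wasserstein-$\infty$ distance, and that it is one case of a general law.

We work in the kernel-robust model of \cite{wb}, on $\R^d$ and with bounded rewards. The nominal kernel is $L$-Lipschitz in a Wasserstein distance $\Wass_q$, where $q\in[1,\infty]$ is unrelated to the ambiguity set. To each rule for forming ambiguity sets we attach two numbers, $\Lambda_0$ and $\Gamma$, that depend only on the rule and on $q$.
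\begin{itemize}[leftmargin=*]
\item Suppose the rule is translation invariant, convex, tight and continuous. Then every model with Lipschitz rewards has a Lipschitz value if and only if $\gamma L\Lambda_0<1$. If rewards need only be continuous in the next state, as in \cite{wb}, the exact condition is $\Gamma<\infty$ (Theorem~\ref{thm:general}). For weakly closed ambiguity sets, $\Gamma<\infty$ means that the set moves in a Lipschitz way in total variation when its center moves in $\Wass_q$.
\item For every non-decreasing, lower semicontinuous and coercive transport cost of the distance, we compute $\Lambda_0$ and decide whether $\Gamma$ is finite (Theorem~\ref{thm:transport}). We do the same for every superlinear $\varphi$-divergence (Theorem~\ref{thm:divergence}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Ambiguity set & $\Lambda_0$ & $\Gamma<\infty$\\
\midrule
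None & $1$ & no\\
Wasserstein ball, $1\le p<\infty$ (the case of \cite{wb}) & $0$ & yes\\
Wasserstein ball, $0<p<1$ or $p=\infty$ & $1$ & no\\
Order $1\le p<\infty$, radius $\delta$, displacements at most $R\ge\delta$ & $(\delta/R)^{p(1-1/q)}$ & no\\
Transport with barrier cost $-\log(1-t/R)_+$ & $0$ & no\\
Maximum mean discrepancy with a bounded Lipschitz kernel & $0$ & yes\\
$\chi^2$-divergence at most $\rho$, with $q=2$ & $\sqrt{1+\rho}$ & no\\
KL divergence, with $q<\infty$ & $\infty$ & no\\
\bottomrule
\end{tabular}
\caption{The two coefficients for $1<q\le\infty$ and a positive radius.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} lists some consequences. The range $1\le p<\infty$ in \cite{wb} cannot be extended at either end. The regularizing effect is not confined to transport ambiguity. Divergence balls can make the threshold strictly worse than it is without ambiguity.

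The main work is in the lower bounds. We first choose a non-Lipschitz function, made of bumps that become steeper and lower, and then build a model of which it is the value. The worst-case expectation of each bump, along a suitable path of nominal laws, supplies the slope needed to produce the next bump.

\subsection{Literature Review}

\paragraph{Regularity of value functions.}
The condition $\gamma L<1$ is classical \cite{hinderer,asadi}. Beyond it, Harder and Peitz \cite{harder} give H\"older estimates and show that Gaussian noise restores smoothness. It is also standard that kernels which are Lipschitz in total variation yield Lipschitz values with no contraction condition; see, for example, \cite{sinclair}. The closest work is \cite{wb}. It gives sufficient conditions for Wasserstein ambiguity, and it also covers proper metric spaces, unbounded rewards and noise-robust models, which we do not treat. Gim, Yang and Kim \cite{gim} study a different stability question, the dependence of continuous-time robust values on the radius and center of the ball. We know of no earlier necessary and sufficient condition on the ambiguity set.

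\paragraph{Ambiguity sets.}
Blanchet and Murthy \cite{bm} prove inf-convolution duality for general lower semicontinuous costs. Wasserstein-$\infty$ balls arise in multistage optimization \cite{bss}, and maximum mean discrepancy balls in learning \cite{staib}. The upper bound in Theorem~\ref{thm:divergence} is a form of the known Wasserstein continuity of law-invariant risk measures \cite{pichler}. What we add there is that the same constant decides the infinite-horizon question.

\paragraph{Related techniques.}
Our sufficiency argument is a nonlinear Doeblin--Fortet inequality \cite{df}. The role of $\Lambda_0$ resembles that of the leading constant in such inequalities, which bounds the essential spectral radius of a linear operator \cite{hennion}. Truncated metrics are used in a similar way to measure smoothing in \cite{hm}. We restore feasibility by mixing with a strictly feasible point, as in Robinson's error bound \cite{robinson}. This is a primal counterpart of the radius-sensitivity lemma of \cite{wb}.

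\section{Robust Control with a General Ambiguity Rule}\label{sec:setup}

The state space is $\R^d$, $d\ge1$, with the Euclidean norm. We write $e_1$ for the first basis vector, $B(z,R)$ for a closed ball, $\Lip h$ for the Lipschitz constant of $h$, and $\osc h=\sup h-\inf h$. Throughout, we fix
\[
q\in[1,\infty],\qquad s:=1-1/q\in[0,1],\qquad \gamma\in(0,1),\qquad L\in(0,\infty).
\]
Let $\Wass_q(\mu,\mu')$ be the minimum of $\|Z-Z'\|_{L^q}$ over couplings of $Z\sim\mu$ and $Z'\sim\mu'$. Let $\cP_q$ be the set of laws with $\Wass_q(\mu,\delta_0)<\infty$.

An \emph{ambiguity rule} assigns to each $\mu\in\cP_q$ a non-empty set $\cB(\mu)$ of Borel probability measures on $\R^d$. For bounded Borel $h$, define
\[
F(h,\mu):=\inf_{\nu\in\cB(\mu)}\int h\,d\nu .
\]
As a function of $h$, this is positively homogeneous, commutes with adding constants, and is $1$-Lipschitz in the supremum norm.

\paragraph{Models.}
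An \emph{$L$-model} consists of a Polish action space $\A$, a Borel kernel $P(x,a)\in\cP_q$, and a continuous reward $r:\R^d\times\A\times\R^d\to[0,\bar r]$. We require $\bar r<\infty$ and, for some $L_r<\infty$ and all $x,x',a,y$,
\[
\Wass_q(P(x,a),P(x',a))\le L|x-x'|,\qquad |r(x,a,y)-r(x',a,y)|\le L_r|x-x'| .
\]
For $q=p$, such a model satisfies Assumption~1 of \cite{wb} with constant weight. The model has \emph{Lipschitz rewards} if $r$ is also $L_r$-Lipschitz in $y$. The Bellman operator is
\begin{equation}\label{eq:bellman}
\cT v(x):=\sup_{a\in\A}F\big(r(x,a,\cdot)+\gamma v,\;P(x,a)\big).
\end{equation}
Since $\|\cT u-\cT v\|_\infty\le\gamma\|u-v\|_\infty$, the equation $V=\cT V$ has at most one bounded Borel solution. We call it the \emph{value function}. Whenever we assert a property of the value function, we also prove that it exists.

\subsection{Two Coefficients of an Ambiguity Rule}

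For bounded continuous $h$, let
\[
\mathcal S(h):=\sup_{\mu\ne\mu'}\frac{F(h,\mu')-F(h,\mu)}{\Wass_q(\mu,\mu')},
\]
where $\mu,\mu'\in\cP_q$. Define, with values in $[0,\infty]$,
\begin{gather*}
\Lambda(\eps):=\sup\{\mathcal S(h):\Lip h\le1,\ \osc h\le\eps\},\qquad
\Lambda_0:=\lim_{\eps\downarrow0}\Lambda(\eps),\\
\Gamma:=\sup\{\mathcal S(h):h\text{ continuous},\ \osc h\le1\}.
\end{gather*}
The function $\Lambda$ is non-decreasing, and $\Lambda(\eps)\le\Gamma\eps$. In particular, $\Gamma<\infty$ implies $\Lambda_0=0$. The coefficient $\Lambda_0$ is the factor by which one worst-case expectation can multiply the slope of a function of very small height. The next proposition describes both coefficients geometrically. It is not needed in the later proofs.

\begin{proposition}\label{prop:geometry}
Suppose each $\cB(\mu)$ is convex and weakly compact. Then $\Gamma$ is the Lipschitz constant of $\mu\mapsto\cB(\mu)$ from $\Wass_q$ to the Hausdorff distance induced by total variation. The same holds for $\Lambda(\eps)$, with total variation replaced by the transport distance with cost $\min\{|y-z|,\eps\}$.
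\end{proposition}

\begin{proof}
Let $\mathcal H$ be the convex class of test functions that defines $\Gamma$ or $\Lambda(\eps)$. The form $\int h\,d(\nu'-\nu)$ is affine and continuous in each of $h$ and $\nu'$, and $\cB(\mu')$ is convex and compact. The minimax theorem \cite{sion} therefore gives
\begin{align*}
\sup_{h\in\mathcal H}\,[F(h,\mu')-F(h,\mu)]
&=\sup_{\nu\in\cB(\mu)}\sup_{h\in\mathcal H}\inf_{\nu'\in\cB(\mu')}\int h\,d(\nu'-\nu)\\
&=\sup_{\nu\in\cB(\mu)}\inf_{\nu'\in\cB(\mu')}\sup_{h\in\mathcal H}\int h\,d(\nu'-\nu).
\end{align*}
In the first case the innermost supremum is $\sup_E|\nu'(E)-\nu(E)|$. In the second it is the stated transport distance, by Kantorovich--Rubinstein duality.
\end{proof}

\subsection{Steep Paths of Nominal Laws}

Our lower bounds use the following properties. We verify them for transport and divergence balls in Sections~\ref{sec:transport} and~\ref{sec:divergence}.

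\begin{assumption}\label{as:rule}
The rule $\cB$ satisfies the following conditions.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Translation invariance: translating $\mu$ by $z\in\R^d$ translates the set $\cB(\mu)$ by $z$.
\item Convexity: $(1-u)\cB(\mu)+u\cB(\mu')\subset\cB((1-u)\mu+u\mu')$ for $u\in[0,1]$.
\item Tightness: each set $\cB(\mu)$ is tight.
\item Continuity: for bounded Lipschitz $h$, the map $F(h,\cdot)$ is $\Wass_1$-continuous on $\cP_q$.
\end{enumerate}
\end{assumption}

The next lemma turns one large difference quotient into a path along which the worst-case expectation increases exactly linearly. The total increase $A$ does not depend on how the test function is changed far away.

\begin{lemma}\label{lem:path}
Suppose Assumption~\ref{as:rule} holds. Let $h:\R^d\to[0,1]$ be Lipschitz, with $\mathcal S(h)>S>0$. Then there are $A,R\in(0,\infty)$ and a function $w$, supported in $B(0,R)$, with $0\le w\le h$ and $\Lip w\le\Lip h$, for which the following holds.

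Let $z\in\R^d$, and let $H:\R^d\to[0,1]$ be uniformly continuous with $H=w(\cdot-z)$ on $B(z,R)$. Then there is a path $(\xi_t)_{0\le t\le A}$ in $\cP_q$ such that
\begin{equation}\label{eq:path}
F(H,\xi_t)=F(H,\xi_0)+t,\qquad
\Wass_q(\xi_t,\xi_{t'})\le\frac{|t-t'|}{S},\qquad
\Wass_q(\xi_t,\delta_z)\le R .
\end{equation}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:rule}(ii), $F(H,\cdot)$ is convex along mixtures. However, mixture segments are generally not Lipschitz paths for $\Wass_q$ when $q>1$. We first find one that is.

\paragraph{A steep mixture segment.}
We construct $m_0,m_1\in\cP_q$ and $\ell>0$ such that $m_u:=(1-u)m_0+um_1$ satisfies
\begin{equation}\label{eq:segment}
\Wass_q(m_u,m_{u'})\le\ell|u-u'|,\qquad F(h,m_1)-F(h,m_0)>S\ell .
\end{equation}
Choose $Z\sim\mu$ and $Z'\sim\mu'$ with $F(h,\mu')-F(h,\mu)>ST$, where $T:=\|Z'-Z\|_{L^q}>0$. For $t\in\R$, put
\[
Z_t:=Z+\min\{t_+/T,1\}(Z'-Z).
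\]
For a law $\eta$ on $\R$, let $\bar\eta\in\cP_q$ be the law of $Z_\tau$, where $\tau\sim\eta$ is independent of $(Z,Z')$. The map $\eta\mapsto\bar\eta$ preserves mixtures, and $\Wass_q(\bar\eta,\bar\eta')\le\Wass_\infty(\eta,\eta')$.

Let $\eta_t$ have density $\phi(\cdot-t)$, where $\phi(v)=e^{-|v|/\sigma}/(2\sigma)$. Both $\Wass_1(\bar\eta_0,\mu)$ and $\Wass_1(\bar\eta_T,\mu')$ are at most $\sigma$. By Assumption~\ref{as:rule}(iv), we can choose first $\sigma$ small and then an integer $n$ large so that, with $\Delta=T/n$,
\[
F(h,\bar\eta_T)-F(h,\bar\eta_0)>STe^{\Delta/\sigma}.
\]
Put $\ell:=\Delta e^{\Delta/\sigma}$. One of the $n$ increments $F(h,\bar\eta_{t+\Delta})-F(h,\bar\eta_t)$, $t=0,\Delta,\dots,T-\Delta$, exceeds $S\ell$. For that $t$, take $m_0=\bar\eta_t$ and $m_1=\bar\eta_{t+\Delta}$.

Let $\Phi(u,\cdot)$ be the distribution function of $(1-u)\eta_t+u\eta_{t+\Delta}$. On an interval of length $\Delta$, the density $\phi$ varies by a factor of at most $e^{\Delta/\sigma}$. Therefore
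\[
|\partial_u\Phi(u,v)|=\int_{v-t-\Delta}^{v-t}\phi\le\ell\,\partial_v\Phi(u,v).
\]
By the implicit function theorem, each quantile is $\ell$-Lipschitz in $u$. The quantile coupling now gives \eqref{eq:segment}.

\paragraph{Localization.}
Define $A>0$ by $3A=F(h,m_1)-F(h,m_0)-S\ell$. By tightness, choose $R_0$ so that every law in $\cB(m_0)\cup\cB(m_1)$ puts mass at most $A$ outside $B(0,R_0)$. With $K=\Lip h>0$, set
\begin{align*}
w(y)&:=\min\big\{h(y),\,\big(1-K(|y|-R_0)_+\big)_+\big\},\\
R&:=\max\{R_0+1/K,\ \Wass_q(m_0,\delta_0),\ \Wass_q(m_1,\delta_0)\}.
\end{align*}
Then $w$ has the stated bounds and support, and $w=h$ on $B(0,R_0)$.

\paragraph{Reparametrization.}
By translation invariance we may take $z=0$. The function $G(u):=F(H,m_u)$ is convex. It is continuous by Assumption~\ref{as:rule}(iv), because $H$ is a uniform limit of bounded Lipschitz functions. Since $H=h$ on $B(0,R_0)$, we have $|G(i)-F(h,m_i)|\le A$ for $i=0,1$. Hence $G(1)-G(0)\ge S\ell+A$.

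Let $u_0$ minimize $G(u)-S\ell u$ on $[0,1]$. By convexity, every difference quotient of $G$ on $[u_0,1]$ is at least $S\ell$. Moreover, $G(u_0)\le G(0)+S\ell$, so $G(1)-G(u_0)\ge A$. For $t\in[0,A]$, let $u(t)\in[u_0,1]$ solve $G(u(t))=G(u_0)+t$. Then $|u(t)-u(t')|\le|t-t'|/(S\ell)$, and $\xi_t:=m_{u(t)}$ satisfies \eqref{eq:path}.
\end{proof}

\section{General Ambiguity}\label{sec:general}

We now show that the two one-step coefficients decide the infinite-horizon question, including the boundary case $\gamma L\Lambda_0=1$.

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{as:rule} holds.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Every $L$-model with Lipschitz rewards has a Lipschitz value function if and only if $\gamma L\Lambda_0<1$.
\item Every $L$-model has a Lipschitz value function if and only if $\Gamma<\infty$.
\end{enumerate}
When the condition in either part fails, there is a counterexample with two actions. There is also a counterexample with countably many actions whose value is not Lipschitz on any neighborhood of the origin. The sufficiency statements hold without Assumption~\ref{as:rule}.
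\end{theorem}

\begin{proof}
We prove sufficiency first. One construction then gives all the counterexamples.

\paragraph{Sufficiency.}
Let $\bar V=\bar r/(1-\gamma)$, so that $\cT$ preserves the bounds $0\le v\le\bar V$. In case (a), choose $\eps>0$ with $\gamma L\Lambda(\eps)<1$. By homogeneity, every bounded Lipschitz $h$ satisfies
\[
\mathcal S(h)\le\Lambda(\eps)\,(\Lip h+\eps^{-1}\osc h).
\]
For Lipschitz $v$ with $0\le v\le\bar V$, apply this to $h=r(x,a,\cdot)+\gamma v$ and take the supremum over $a$. This gives
\[
\Lip(\cT v)\le L_r+L\Lambda(\eps)\big(L_r+\gamma\Lip v+\bar V/\eps\big).
\]
Thus $\cT$ preserves the set of functions $0\le v\le\bar V$ with
\[
\Lip v\le\frac{L_r+L\Lambda(\eps)(L_r+\bar V/\eps)}{1-\gamma L\Lambda(\eps)} .
\]
This set is complete in the supremum norm, so it contains a fixed point. In case (b), the same argument applies with the bound $\Lip(\cT v)\le L_r+L\Gamma\bar V$.

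\paragraph{Choice of the bumps.}
Now suppose that $\gamma L\Lambda_0\ge1$ in case (a), or $\Gamma=\infty$ in case (b). Put $S_k:=k/(\gamma L)$ for $k\ge1$, and $\eps_1:=1$. Given $\eps_k>0$, we choose a Lipschitz function $h_k:\R^d\to[0,\eps_k]$ with $\mathcal S(h_k)>S_k$, as follows.

In case (a), we have
\[
(k+1)\,\Lambda\Big(\frac{\eps_k}{k+1}\Big)\ge(k+1)\Lambda_0>S_k .
\]
By homogeneity, $h_k$ exists and can be chosen with $\Lip h_k\le k+1$. In case (b), there is a continuous $h:\R^d\to[0,\eps_k]$ with $\mathcal S(h)>S_k$. Fix two laws that witness this inequality, and approximate $h$ locally uniformly by Lipschitz functions with values in $[0,\eps_k]$. By tightness, a sufficiently close approximation $h_k$ satisfies the same strict inequality.

Apply Lemma~\ref{lem:path} to $h_k$ and $S_k$ to obtain $w_k$, $A_k$ and $R_k$. Continue the induction with
\[
\eps_{k+1}:=\min\{\gamma A_k,\,2^{-k-2}\}.
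\]

\paragraph{The candidate value function.}
Choose $z_k=b_ke_1$ successively so that the slabs
\[
I_k:=\{x:|x_1-b_k|\le R_k+3\}
\]
are disjoint, lie in $\{x_1>1\}$, and are ordered from left to right. We also require the gap between $I_{k+1}$ and $I_{k+2}$ to have width at least
\begin{equation}\label{eq:gap}
(b_{k+1}-b_k+R_k+R_{k+1})/L .
\end{equation}
For $k\ge1$, define the tent $\zeta_k(x):=(\eps_{k+1}-(k+2)|x-y_k|)_+$. For the model with countably many actions, take $y_k=2^{-k}e_1$. For the model with two actions, take $y_k=z_{k+1}+(R_{k+1}+1)e_1$. In both cases, the supports of the tents and the balls $B(z_k,R_k)$ are pairwise disjoint. Since $\eps_k\to0$, the function
\[
H:=\sum_{k\ge1}\big(w_k(\cdot-z_k)+\zeta_k\big)
\]
is uniformly continuous, with values in $[0,1]$. For each $k$, Lemma~\ref{lem:path} gives a path $(\xi^k_t)_{0\le t\le A_k}$ that satisfies \eqref{eq:path} with this $H$ and with $S_k,z_k,R_k$.

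Define functions $g_0$ and $g_k$, $k\ge1$, by
\begin{align*}
g_0&=w_1(\cdot-z_1), & g_k&=w_{k+1}(\cdot-z_{k+1})+\zeta_k && \text{in case (a)},\\
g_0&=0, & g_k&=\zeta_k && \text{in case (b)}.
\end{align*}
A sum of non-negative functions with disjoint supports equals their maximum. Hence, in both cases, $\Lip g_k\le k+2$ for $k\ge0$, and $0\le g_k\le\gamma A_k$ for $k\ge1$. Put
\[
V:=\sup_{k\ge0}g_k .
\]
In case (a), $V=H$. In case (b), $V=\sum_k\zeta_k$. Thus $V$ is continuous and $0\le V\le H$. It agrees with $\zeta_k$ on the support of $\zeta_k$, so it is not Lipschitz. When $y_k=2^{-k}e_1$, it is not Lipschitz on any neighborhood of the origin.

\paragraph{A model with countably many actions.}
Set $P_0(x):=\delta_0$ and $r_0(x):=g_0(x)-\gamma F(H,\delta_0)$. For $k\ge1$, set
\[
t_k(x):=\frac{k\,g_k(x)}{\gamma(k+2)}\in[0,A_k],\qquad
P_k(x):=\xi^k_{t_k(x)},\qquad
r_k(x):=\frac{2g_k(x)}{k+2}-\gamma F(H,\xi^k_0).
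\]
Each $r_k$ is $2$-Lipschitz, with values in $(-1,1]$. For $k\ge1$ we have $\Lip t_k\le k/\gamma=LS_k$, so \eqref{eq:path} shows that $P_k$ is $L$-Lipschitz in $\Wass_q$. The first identity in \eqref{eq:path}, together with the definition of $r_0$, gives
\begin{equation}\label{eq:realize}
r_k(x)+\gamma F(H,P_k(x))=g_k(x),\qquad k\ge0 .
\end{equation}
Take $\A=\{0,1,2,\dots\}$, $P(x,a)=P_a(x)$, and
\begin{equation}\label{eq:reward}
r(x,a,y):=1+r_a(x)+\gamma\big(H(y)-V(y)\big).
\end{equation}
This is an $L$-model. In case (a) the reward does not depend on $y$, so the model has Lipschitz rewards. By \eqref{eq:bellman} and \eqref{eq:realize}, $\cT V=1+V$. Therefore the value function is $V+(1-\gamma)^{-1}$.

\paragraph{A model with two actions.}
We keep action $0$ and merge all actions $k\ge1$ into one action $*$. With the second choice of $y_k$, the function $g_k$ is supported in the inner slab
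\[
J_{k+1}:=\{x:|x_1-b_{k+1}|\le R_{k+1}+2\}\subset I_{k+1}.
\]
Outside $J_{k+1}$, we have $P_k=\xi^k_0$ and $r_k\le0$.

For $k\ge1$, put $P_*=P_k$ on $I_{k+1}$, and put $P_*=\xi^1_0$ to the left of $I_2$. Across the gap between $I_{k+1}$ and $I_{k+2}$, let $P_*(x)$ be the law of $(1-u)Y+uY'$. Here $Y\sim\xi_0^k$ and $Y'\sim\xi_0^{k+1}$ are independent, and $u$ increases from $0$ to $1$ as an affine function of $x_1$. By \eqref{eq:path},
\[
\|Y-Y'\|_{L^q}\le b_{k+1}-b_k+R_k+R_{k+1}.
\]
So \eqref{eq:gap} makes $P_*$ $L$-Lipschitz on each gap. The pieces agree on their common boundaries, and hence $P_*$ is $L$-Lipschitz on $\R^d$.

For $k\ge1$ and $x\in I_{k+1}$, put
\[
r_*(x):=\max\{-1,\;r_k(x)-\operatorname{dist}(x,J_{k+1})\},
\]
and put $r_*=-1$ elsewhere. This function equals $-1$ on the boundary of each slab, so it is Lipschitz on $\R^d$. The quantity $r_*(x)+\gamma F(H,P_*(x))$ equals $g_k(x)$ on $J_{k+1}$. It is at most $g_k(x)=0$ on $I_{k+1}\setminus J_{k+1}$, and at most $\gamma-1<0$ elsewhere. Its maximum with $g_0$ is therefore $V$. With the reward \eqref{eq:reward} on $\A=\{0,*\}$, we again obtain $\cT V=1+V$.
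\end{proof}

\section{Optimal Transport Ambiguity}\label{sec:transport}

We next consider the rule
\begin{equation}\label{eq:ot}
\cB(\mu)=\big\{\law(Y):Z\sim\mu,\ \E\,c(|Y-Z|)\le\rho\big\}.
\end{equation}

\begin{assumption}\label{as:cost}
The budget satisfies $0<\rho<\infty$. The cost $c:[0,\infty)\to[0,\infty]$ is non-decreasing and lower semicontinuous, with $c(0)=0$ and $c(t)\to\infty$ as $t\to\infty$.
\end{assumption}

The cost need not be convex, continuous or finite. For example, the Wasserstein-$\infty$ ball of radius $\delta$ corresponds to $c=0$ on $[0,\delta]$ and $c=\infty$ beyond. Define
\[
c_M:=\min\{c,M\},\qquad
c_*:=\sup\{M\ge0:c_M\text{ is Lipschitz}\},\qquad
\Psi(u):=\int_0^u\frac{dv}{(1+v)^{1+s}} .
\]
Recall that $s=1-1/q$. For $q>1$, the function $\Psi\circ c$ is Lipschitz exactly when $(1+c)^{-s}$ is. For $q=1$, it equals $\log(1+c)$. Lipschitz functions are understood to be finite-valued, and we set $\rho/0=\infty$ and $\rho/\infty=0$.

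\begin{theorem}\label{thm:transport}
Suppose Assumption~\ref{as:cost} holds. Then the rule \eqref{eq:ot} satisfies Assumption~\ref{as:rule}, and the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $q>1$, then
\[
\Lambda_0=\min\{1,\rho/c_*\}^{1-1/q}.
\]
If $q=1$, then $\Lambda_0=0$ when $\log(1+c)$ is Lipschitz, and $\Lambda_0=1$ otherwise.
\item We have $\Gamma<\infty$ if and only if $\Psi\circ c$ is Lipschitz. In that case,
\[
\Gamma\le\frac{(1+\rho)^{1+s}}{\rho}\,\Lip(\Psi\circ c).
\]
\end{enumerate}
\end{theorem}

The formula in (a) has a simple interpretation. When the nominal law shifts slightly, the adversary can keep the destination of any mass that it moves at a cost below $c_*$, and pay only a Lipschitz surcharge. The remaining mass may have to follow the shift. By Markov's inequality, that mass is at most $\rho/c_*$.

\begin{proof}
We obtain the upper bounds by modifying couplings, and the lower bounds by solving the adversary's problem exactly for nominal laws with two atoms.

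For the upper bounds, fix $\mu,\mu'\in\cP_q$ and a feasible pair $(Z,Y)$ in \eqref{eq:ot}. By the gluing lemma, we may add $Z'\sim\mu'$ with any prescribed coupling to $Z$. Write $D=|Z-Z'|$ and $C=c(|Y-Z|)$. We repeatedly use the implication
\begin{equation}\label{eq:repair}
\E\,c(|Y'-Z'|)\le\rho+\beta
\quad\Longrightarrow\quad
F(h,\mu')\le\E h(Y')+\frac{\beta}{\rho}\osc h ,
\end{equation}
valid for $\beta\ge0$. To see it, replace $Y'$ by $Z'$ on an independent event of probability $\beta/(\rho+\beta)$. The resulting pair is feasible.

\paragraph{Verification of Assumption~\ref{as:rule}.}
Translation invariance and convexity follow by translating and mixing couplings. Tightness follows from $\Pr(|Y-Z|\ge t)\le\rho/c(t)$. The choice $Y'=Y+Z'-Z$ is feasible for $\mu'$, so
\[
|F(h,\mu')-F(h,\mu)|\le\Lip(h)\,\Wass_1(\mu,\mu').
\]
This proves continuity and shows that $\Lambda(\eps)\le1$. From now on, choose the coupling so that $\|D\|_{L^q}=\Wass_q(\mu,\mu')$.

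\paragraph{Upper bound on $\Lambda_0$.}
Suppose $c_*>0$. Fix $0<M<M'<c_*$, and let $N=\Lip c_{M'}$. On the event
\[
E=\{C<M,\ ND<M'-M\}
\]
put $Y'=Y$, and otherwise put $Y'=Y+Z'-Z$. On $E$, we have $c_{M'}(|Y-Z'|)\le C+ND<M'$, so the new cost is at most $C+ND$. Off $E$, the cost is unchanged. Thus \eqref{eq:repair} applies with $\beta=N\,\E D$.

If $\Lip h\le1$ and $\osc h\le\eps$, the inequalities of H\"older and Markov give
\begin{align*}
\E h(Y')-\E h(Y)&\le\E[D;\,C\ge M]+\eps\Pr(ND\ge M'-M)\\
&\le\Big[\Big(\frac\rho M\Big)^{s}+\frac{\eps N}{M'-M}\Big]\|D\|_{L^q}.
\end{align*}
Taking the infimum over feasible pairs $(Z,Y)$, we obtain
\[
\Lambda(\eps)\le\Big(\frac\rho M\Big)^s+\eps N\Big(\frac1{M'-M}+\frac1\rho\Big).
\]
Let $\eps\downarrow0$ and then $M\uparrow c_*$. Together with $\Lambda\le1$, this proves $\Lambda_0\le\min\{1,\rho/c_*\}^s$ for $q>1$, including when $c_*=0$.

\paragraph{Upper bound on $\Gamma$.}
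Suppose $K:=\Lip(\Psi\circ c)<\infty$, and write $C'=c(|Y-Z'|)$. Given $(Z,Z',Y)$, put $Y'=Y$ with probability
\[
\pi:=\min\Big\{1,\frac{1+C}{1+C'}\Big\},
\]
and put $Y'=Z'$ otherwise. The conditional expected cost is $\pi C'\le C+1-\pi$, where $0\cdot\infty=0$. If $C'\le C$, then $\pi=1$. If $C'>C$, then
\[
1-\pi=(1+C)\int_C^{C'}\frac{dv}{(1+v)^2}
\le(1+C)^s\big(\Psi(C')-\Psi(C)\big)\le K(1+C)^sD .
\]
By H\"older's inequality, $\beta:=\E(1-\pi)\le K(1+\rho)^s\|D\|_{L^q}$. For $\osc h\le1$, we have $\E h(Y')\le\E h(Y)+\beta$. Hence \eqref{eq:repair} gives $F(h,\mu')\le\E h(Y)+(1+1/\rho)\beta$. This proves the bound in (b). It also shows that $\Lambda_0=0$ whenever $\Psi\circ c$ is Lipschitz.

\paragraph{An exactly solvable adversary problem.}
For $N>0$, call $a\ge0$ an \emph{$N$-point} if $c(a)<\infty$ and
\begin{equation}\label{eq:support}
c(u)\ge c(a)+N(u-a)\qquad\text{for all }u\in[0,z]
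\end{equation}
holds with $z=a$. Call the point \emph{steep} if \eqref{eq:support} holds with some $z>a$. Note that $0$ is always an $N$-point. We use the following claim.

\smallskip
\emph{Let $a_1,a_2$ be $N$-points with $c(a_i)<N\eps$. Let $\theta_1,\theta_2\ge0$ satisfy $\theta_1+\theta_2=1$ and $\theta_1c(a_1)+\theta_2c(a_2)=\rho$. If the steep points among $a_1,a_2$ have total weight $\theta>0$, then}
\begin{equation}\label{eq:claim}
\Lambda(\eps)\ge\theta^s .
\end{equation}

To prove it, take $h(y)=\min\{(y_1)_+,\eps\}$. Suppose that $z\ge a$ satisfies \eqref{eq:support} and $z-a+c(a)/N\le\eps$. Then
\begin{equation}\label{eq:certificate}
h(y)+\frac{c(|y-ze_1|)}{N}\ge z-a+\frac{c(a)}{N}\qquad\text{for all }y\in\R^d .
\end{equation}
This is clear if $h(y)=\eps$. Otherwise, put $u=\min\{|y-ze_1|,z\}$. Then $h(y)\ge z-u$ and $c(|y-ze_1|)\ge c(u)$, so \eqref{eq:support} gives \eqref{eq:certificate}.

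Let $\mu_t$ put mass $\theta_i$ at $(a_i+t)e_1$ if $a_i$ is steep, and at $a_ie_1$ otherwise. For small $t\ge0$, inequality \eqref{eq:certificate} applies at both atoms. Integrating it against any feasible coupling gives $F(h,\mu_t)\ge\theta t$. Moving the $i$th atom by $-a_ie_1$ is feasible and attains this bound. Thus $F(h,\mu_t)=\theta t$, while $\Wass_q(\mu_t,\mu_0)\le\theta^{1/q}t$. This proves \eqref{eq:claim}.

We find $N$-points in two ways.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item \emph{If $\Lip c_M>N$, there is a steep $N$-point $a$ with $c(a)<M$.}
Indeed, there are $u<z$ with $c_M(u)-Nu<c_M(z)-Nz$. Let $a$ minimize the lower semicontinuous function $v\mapsto c_M(v)-Nv$ on $[0,z]$. Then $a<z$ and $c_M(a)<c_M(z)\le M$. Hence $c(a)=c_M(a)$, and \eqref{eq:support} follows from $c\ge c_M$.
\item \emph{If $c(R)<\infty$, there are $N$-points $a_N\le R$ with $c(a_N)\to c(R)$ as $N\to\infty$. They are steep if $c=\infty$ on $(R,\infty)$.}
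Indeed, let $a_N$ minimize $c(v)-Nv$ on $[0,R]$. Then $R-a_N\le c(R)/N$, and the convergence follows from monotonicity and lower semicontinuity.
\end{enumerate}

\paragraph{Lower bound when $c_*<\infty$.}
Suppose first that all finite values of $c$ are at most $\rho$. Then $\cB$ is the Wasserstein-$\infty$ ball of radius $R=\max\{t:c(t)<\infty\}$. For the function $h$ above, $F(h,\delta_{(R+t)e_1})=t$ when $0\le t\le\eps$. Hence $\Lambda_0=1$.

We may therefore assume that $c$ takes a finite value above $\rho$. Fix $\eps>0$, $M>c_*$ and $J>\rho$. By (P1), for all large $N$ there is a steep $N$-point $a$ with $c(a)<M<N\eps$. If $c(a)\ge\rho$, pair it with the point $0$. Its weight is then $\rho/c(a)$, and \eqref{eq:claim} gives $\Lambda(\eps)\ge(\rho/M)^s$.

If $c(a)<\rho$, we need a second point that uses the rest of the budget. There are two cases.
\begin{itemize}[leftmargin=*]
\item The finite values of $c$ are unbounded. Apply (P2) with a fixed $R$ such that $J<c(R)<\infty$. For large $N$, we have $J<c(a_N)<N\eps$. When $a$ is paired with $a_N$, the weight of $a_N$ is at most $\rho/J$. Thus $\Lambda(\eps)\ge(1-\rho/J)^s$.
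\item The finite values of $c$ are bounded. Then there is $R$ with $\rho<c(R)<\infty$ and $c=\infty$ on $(R,\infty)$. For large $N$, (P2) gives a steep point with $\rho<c(a_N)<N\eps$. Both $a$ and $a_N$ are steep, so $\Lambda(\eps)\ge1$.
\end{itemize}
In every case, $\Lambda(\eps)\ge\min\{\rho/M,1-\rho/J\}^s$. Letting $J\to\infty$, $M\downarrow c_*$ and $\eps\downarrow0$ gives
\[
\Lambda_0\ge\min\{1,\rho/c_*\}^s>0 .
\]
In particular, $\Gamma=\infty$, and $\Lambda_0=1$ if $q=1$.

\paragraph{Lower bound when $c_*=\infty$.}
It remains to treat the case in which $c_*=\infty$ and $\Psi\circ c$ is not Lipschitz. We first show that
\begin{equation}\label{eq:growth}
\sup_{M\ge1}\frac{\Lip c_M}{M^{1+s}}=\infty .
\end{equation}
Since every $c_M$ is Lipschitz, $c$ is continuous as a map into $[0,\infty]$, and locally Lipschitz on the interval $\{c<\infty\}$. Suppose the supremum in \eqref{eq:growth} were $K<\infty$. Taking $M=1+c(t)$ would give $c'(t)\le K(1+c(t))^{1+s}$ almost everywhere on that interval. So $\Psi\circ c$ would be $K$-Lipschitz there. If $s=0$, this forces the interval to be all of $[0,\infty)$. If $s>0$, the function $\Psi\circ c$ is continuous and is constant beyond the interval. In both cases it would be Lipschitz, a contradiction.

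Fix $J>\Lip c_\rho$. By \eqref{eq:growth}, choose $M\ge1$ with $\Lip c_M>N:=JM^{1+s}$. By (P1), there is a steep $N$-point $a$ with $c(a)<M$. We must have $c(a)\ge\rho$, since otherwise \eqref{eq:support} would give $\Lip c_\rho\ge N\ge J$. Pair $a$ with $0$, and take $\eps=M/N$. Then \eqref{eq:claim} gives
\[
\Lambda(\eps)\ge(\rho/M)^s,\qquad\text{and hence}\qquad \Gamma\ge\Lambda(\eps)/\eps\ge\rho^sJ .
\]
Since $J$ can be arbitrarily large, $\Gamma=\infty$. If $q=1$, the first inequality reads $\Lambda(1/J)\ge1$, so $\Lambda_0=1$. This completes the proof of both parts.
\end{proof}

\begin{remark}
For $c(t)=(t/\delta)^p$ with $1\le p<\infty$, $\rho=1$ and $q=1$, part (b) gives $\Gamma\le2p/\delta$. In our setting this recovers the $O(1/\delta)$ bound of \cite{wb}, and it requires only a $\Wass_1$-Lipschitz kernel. For $p<1$ and $p=\infty$, we have $c_*=0$, so the exact condition is the non-robust one, $\gamma L<1$.
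\end{remark}

\begin{remark}
The capped cost in Example~\ref{ex:main}(a), with $1\le p<\infty$, has $c_*=R^p$ and $\rho=\delta^p$. Suppose $q>1$ and $\gamma L\ge1$. Then all $L$-models with Lipschitz rewards have Lipschitz values exactly when
\[
0<\delta<R\,(\gamma L)^{-1/(ps)} .
\]
Regularity is therefore not monotone in the radius. A bound on displacements is not itself the obstacle. The barrier $c(t)=-\log(1-t/R)_+$ has $c_*=\infty$, so $\Lambda_0=0$ for every budget when $q>1$. For this cost $c'=e^c/R$, so $\Gamma=\infty$. Thus $\Lambda_0=0$ does not imply $\Gamma<\infty$.
\end{remark}

\section{Divergence and Mean Discrepancy Ambiguity}\label{sec:divergence}

Transport ambiguity never worsens the non-robust threshold, because $\Lambda_0\le1$. Divergence ambiguity can. Fix $\rho>0$. Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\varphi(1)=0$ and $\varphi(u)/u\to\infty$ as $u\to\infty$. Consider
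\begin{equation}\label{eq:div}
\cB(\mu)=\Big\{\nu\ll\mu:\int\varphi\Big(\frac{d\nu}{d\mu}\Big)d\mu\le\rho\Big\}.
\end{equation}
Let $\cU$ be the class of random variables $U\ge0$ with $\E U=1$ and $\E\varphi(U)\le\rho$. Let $q'=1/s\in[1,\infty]$ be the exponent conjugate to $q$.

\begin{theorem}\label{thm:divergence}
The rule \eqref{eq:div} satisfies Assumption~\ref{as:rule}. It has $\Gamma=\infty$ and
\[
\Lambda_0=\sup_{U\in\cU}\|U\|_{L^{q'}}\ge1 .
\]
In particular, consider KL ambiguity with $q<\infty$. For every $\rho>0$, $\gamma\in(0,1)$ and $L>0$, there is a two-action $L$-model with Lipschitz rewards whose robust value is not Lipschitz. If $\gamma L<1$, the non-robust value of the same model is Lipschitz.
\end{theorem}

\begin{proof}
Translation invariance is clear, and convexity follows from the joint convexity of $\varphi$-divergences. Since $\varphi$ is superlinear, $\cU$ is uniformly integrable. This gives tightness.

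\paragraph{Upper bound and continuity.}
Let $(Z,Z')$ be a coupling of $\mu$ and $\mu'$. For $\nu\in\cB(\mu)$, put $U=(d\nu/d\mu)(Z)\in\cU$. By Jensen's inequality, the law $\nu'(\cdot)=\E[U;Z'\in\cdot]$ belongs to $\cB(\mu')$. Hence
\[
F(h,\mu')-\int h\,d\nu\le\E\big[U\,|h(Z')-h(Z)|\big].
\]
H\"older's inequality gives $\Lambda(\eps)\le\sup_{\cU}\|U\|_{L^{q'}}$. For every $n$, the right side of the display is also at most
\[
n\Lip(h)\,\E|Z-Z'|+\osc(h)\,\E[U;U>n].
\]
Uniform integrability therefore gives continuity in $\Wass_1$.

\paragraph{Lower bound.}
Conditioning on a finite partition preserves $\cU$, and the norms of such conditional expectations approximate $\|U\|_{L^{q'}}$. It therefore suffices to consider $U$ with finitely many values $u_i$, taken with probabilities $\pi_i>0$. Choose $v_i\ge0$ with $\|v\|_{L^q(\pi)}=1$ and $\sum_i\pi_iu_iv_i=\|U\|_{L^{q'}}$. Put
\[
\mu_t=\sum_i\pi_i\delta_{(i+tv_i)e_1},\qquad h(y)=-\min\{\operatorname{dist}(y_1,\mathbb Z),\eps\}.
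\]
Then $F(h,\mu_0)=0$ and $\Wass_q(\mu_t,\mu_0)\le t$. For small $t>0$, reweighting the $i$th atom by $u_i$ gives $F(h,\mu_t)\le-t\|U\|_{L^{q'}}$. Thus $\Lambda(\eps)\ge\|U\|_{L^{q'}}$ for every $\eps>0$. This proves the formula. Taking $U=1$ shows that $\Lambda_0\ge1$, and so $\Gamma=\infty$.

\paragraph{The KL case.}
Here $\varphi(u)=u\log u-u+1$. Let $U_n$ equal $n$ with probability $\rho/(2n\log n)$, and otherwise equal the constant that makes $\E U_n=1$. Then $\E\varphi(U_n)\to\rho/2$, while $\|U_n\|_{L^{q'}}\to\infty$ for every $q'>1$. Hence $\Lambda_0=\infty$ when $q<\infty$. The last two assertions follow from Theorem~\ref{thm:general}, since the rule $\cB(\mu)=\{\mu\}$ has $\Lambda_0\le1$.
\end{proof}

For $\varphi(u)=(u-1)^2$ and $q=2$, the formula gives $\Lambda_0=\sqrt{1+\rho}$.

\subsection{Regularization without Transport}

Finally, we give ambiguity sets that involve no transport cost and still regularize every $L$-model. They include the balls defined by the Gaussian and Laplace kernels.

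\begin{proposition}\label{prop:mmd}
Let $k$ be a bounded, symmetric, positive definite kernel on $\R^d$ that is $K$-Lipschitz in each variable. For a finite signed measure $m$, write $\|m\|_k^2=\iint k\,dm\,dm$. For $\rho>0$, the rule $\cB(\mu)=\{\nu:\|\nu-\mu\|_k^2\le\rho\}$ has $\Gamma\le4K/\rho$. Consequently, every $L$-model has a Lipschitz value function.
\end{proposition}

\begin{proof}
For $\nu\in\cB(\mu)$, the function $y\mapsto\int k(y,\cdot)\,d(2\nu-\mu-\mu')$ is $4K$-Lipschitz. Therefore
\[
\|\nu-\mu'\|_k^2-\|\nu-\mu\|_k^2=\iint k\,d(\mu-\mu')\,d(2\nu-\mu-\mu')\le\beta:=4K\,\Wass_q(\mu,\mu').
\]
With $u=\beta/(\rho+\beta)$, the law $(1-u)\nu+u\mu'$ belongs to $\cB(\mu')$. It changes the integral of any $h$ with $\osc h\le1$ by at most $u\le\beta/\rho$. This bounds $\Gamma$, and the sufficiency part of Theorem~\ref{thm:general}(b) applies.
\end{proof}

\section{Conclusion}

For kernel-robust control on $\R^d$ with bounded rewards, and for ambiguity rules that satisfy Assumption~\ref{as:rule}, two coefficients decide whether Lipschitz regularity is guaranteed. The condition is $\gamma L\Lambda_0<1$ for Lipschitz rewards, and $\Gamma<\infty$ for rewards that are only continuous in the next state. Both conditions are explicit for the transport costs and divergences considered here. They show that the Wasserstein orders in \cite{wb} are exactly those that regularize all models, and they identify the other transport costs that do so.

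These criteria concern the whole class of $L$-models, so a particular model may be regular above the threshold. We have not determined the optimal H\"older exponent in that regime for a general rule, or the corresponding criteria for unbounded rewards.

\begin{thebibliography}{99}

\bibitem{asadi} K.~Asadi, D.~Misra, and M.~L. Littman. Lipschitz continuity in model-based reinforcement learning. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{bss} D.~Bertsimas, S.~Shtern, and B.~Sturt. A data-driven approach to multistage stochastic linear optimization. \emph{Management Science}, 69(1), 2023.

\bibitem{bm} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research}, 44(2), 2019.

\bibitem{df} W.~Doeblin and R.~Fortet. Sur des cha\^ines \`a liaisons compl\`etes. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 65, 1937.

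\bibitem{gim} M.~Gim, H.~J. Yang, and Y.~Kim. Continuous-time Wasserstein distributionally robust control: Limits, duality, and stability. arXiv:2610.32080, 2026.

\bibitem{hm} M.~Hairer and J.~C. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Annals of Mathematics}, 164(3), 2006.

\bibitem{harder} H.~Harder and S.~Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.

\bibitem{hennion} H.~Hennion. Sur un th\'eor\`eme spectral et son application aux noyaux lipchitziens. \emph{Proceedings of the American Mathematical Society}, 118(2), 1993.

\bibitem{hinderer} K.~Hinderer. Lipschitz continuity of value functions in Markovian decision processes. \emph{Mathematical Methods of Operations Research}, 62, 2005.

\bibitem{iyengar} G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2), 2005.

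\bibitem{nilim} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5), 2005.

\bibitem{pichler} A.~Pichler. Evaluations of risk measures for different probability measures. \emph{SIAM Journal on Optimization}, 23(1), 2013.

\bibitem{robinson} S.~M. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM Journal on Control}, 13(2), 1975.

\bibitem{sinclair} S.~R. Sinclair, S.~Banerjee, and C.~L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151, 2019.

\bibitem{sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 1958.

\bibitem{staib} M.~Staib and S.~Jegelka. Distributionally robust optimization and generalization in kernel methods. In \emph{Advances in Neural Information Processing Systems}, 2019.

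\bibitem{wb} S.~Wang and J.~Blanchet. Lipschitz regularity in Wasserstein robust stochastic optimal control. arXiv:2606.28633, 2026.

\end{thebibliography}

\end{document}
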